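# Inferring Independent Cascade Probabilities With a Near-Optimal Number of Active Queries on Every Instance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of all $m$ edge probabilities of an independent cascade model on a known directed network. A query sets the node states and returns the states one step later. Every (positive) probability must be estimated within relative error $\epsilon\le 1/4$, with overall failure probability $\delta\le 1/16$. Adiga et al. (CIKM 2018) bounded the number of queries using an edge coloring and the smallest probability. We determine this number for each individual network and probability vector, up to polylogarithmic factors in $m$. It is governed by the value $\Gamma$ of a covering linear program. Every correct algorithm needs $\Omega(\Gamma\ln(1/\delta))$ queries in expectation, and we give an algorithm that uses $O(\Gamma\ln(m/\delta)+\epsilon\Gamma\ln^3 m)$ without prior knowledge of the probabilities. The algorithm may take exponential time. We show that no algorithm using polynomial time per query has a comparable guarantee unless **NP** $\subseteq$ **BPP**.

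**KEYWORDS:** Independent cascade model; Active inference; Instance optimality; Fractional covering

## 1 INTRODUCTION

**Background and Motivation.** Predictions made with the independent cascade (IC) model [13] depend on edge probabilities that are seldom known. Adiga et al. [1] introduced the problem of learning them from as few *active queries* as possible. Their algorithm colors the edges and repeats one query for each color. Their main result (Theorem 3.2 of [1]) bounds the expected number of queries by

$$O\!\left(\frac{\tau\rho}{\epsilon^2p_{\min}}\ln\frac m\delta\right).\tag{1}$$

Here $p_{\min}$ is the smallest edge probability, $\rho=\max(1-p_{\min},\epsilon)$, and $\tau$ is the number of colors, which is at least the maximum indegree $\Delta$. (Section 2 discusses two corrections to that theorem.) Their lower bound assumes that edges are inferred separately. They point out that the interaction between network structure and edge probabilities makes good bounds difficult to obtain.

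In this paper, we describe that interaction by a linear program. Each edge has a *demand*, which is the number of clean samples it needs. A query that activates several in-neighbors of a node gives each of the corresponding edges a fractional *share* of a sample. The parameter $\Gamma$ is the smallest fractional number of queries that meets all the demands.

**Summary of Results.** Throughout, the network is known, all edge probabilities are positive, $\epsilon\le1/4$ and $\delta\le1/16$.

(1) We give an algorithm whose expected number of queries is $O(\Gamma\ln(m/\delta)+\epsilon\Gamma\ln^3m)$ (Theorem 3.7). It is not told $\Gamma$ or any bound on the probabilities. Its computation time may be exponential.

(2) On every instance, every correct algorithm needs $\Omega(\Gamma\ln(1/\delta))$ queries in expectation (Theorem 3.8). No assumption is made about how the algorithm operates. Thus our algorithm is always within a factor $O(\ln^3m)$ of the optimum. It is within a constant factor when $\delta\le1/m$ and $\epsilon\le1/\ln^2m$.

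(3) A simple variant uses polynomial time per query and achieves (1) with $\Delta$ in place of $\tau$ (Proposition 4.1). Alternating the two algorithms is therefore never worse than (1), up to a constant. It can be far better. On a family of networks with $2k^3$ nodes and constant $\epsilon,\delta$, we use $O(k^3\ln^3k)$ queries, whereas (1) is at least of order $k^5$. On this family, *every* algorithm that reads a node only when exactly one of its in-neighbors is active needs $\Omega(k^4)$ queries (Theorem 4.2).

(4) Unless **NP** $\subseteq$ **BPP**, no algorithm using polynomial time per query is always within a factor $|V|^{1-\gamma}$ of $\Gamma$, for any fixed $\gamma>0$ (Theorem 4.3).

**Related Work.** The closest work is [1]. Its "fan-out" colorings are known in graph theory as directed star colorings, and Amini et al. [2] showed that $2\Delta+1$ colors suffice. Inference from passively observed cascades has also been studied (see e.g., [15, 18]). Zhang et al. [18] estimate the probability of an edge from the effect of its tail on the one-step activation of its head, and our estimator builds on this idea. Their theorem does not need to know the network. Applied with seeding probability $\Theta(1/\Delta)$, it gives $O(\Delta^3\epsilon^{-2}p_{\min}^{-2}\ln(|V|/\delta))$ queries for our problem. Choi [7] recently studied active queries for a different task, the recovery of node thresholds.

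For a single probability, Dagum et al. [8] gave a stopping rule that is optimal on every instance up to a constant. Lower bounds expressed as allocation programs go back to Chernoff [6], and we use the standard change-of-measure method (see e.g., [12]). General methods for attaining such bounds are asymptotic, or pay an additional term for learning the allocation (see e.g., [9, 11, 17]). The main new point here is that, for the IC model, a near-optimal allocation can be learned at a cost of only $O(\epsilon\Gamma\ln^3m)$ queries. We also borrow the analysis of greedy set cover [14], subsampling at geometrically decreasing rates [3], and parallel simulation [4, 5].

**Organization.** Section 2 defines the problem and the parameter $\Gamma$. Section 3 presents the algorithm and the lower bounds. Section 4 examines what simpler algorithms can achieve. Section 5 lists open questions.

## 2 MODEL DESCRIPTION AND PROBLEM FORMULATION

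Let $G(V,E)$ be a directed graph without loops or parallel edges, with $m=|E|\ge2$ and maximum indegree $\Delta$. Each edge $e$ has an unknown probability $p_e\in(0,1]$. Constants in asymptotic notation are absolute unless stated otherwise.

**Active query model.** We use the model of [1] and identify a query with the set $S\subseteq V$ of nodes that it puts in state 1. Let $E_v(S)=\{(u,v)\in E:u\in S\}$ for $v\notin S$, and let $E_v(S)=\emptyset$ for $v\in S$. The edges in these sets are **exposed** by $S$. An edge $e$ is **isolated** by $S$ if $E_v(S)=\{e\}$, where $v$ is its head.

Each exposed edge $e$ is *live* with probability $p_e$, independently across edges and queries. A node $v\notin S$ is *influenced* if some edge of $E_v(S)$ is live. The response lists the influenced nodes. It does not reveal the live edges.

An algorithm may be adaptive and randomized. It is **$(\epsilon,\delta)$-correct** if, for every $p\in(0,1]^E$, with probability at least $1-\delta$ it halts with estimates satisfying $|\hat p_e-p_e|\le\epsilon p_e$ for all $e$.

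**Problem 2.1 (InferIC [1]).** *Given $G$, $0<\epsilon\le1/4$ and $0<\delta\le1/16$, find an $(\epsilon,\delta)$-correct algorithm whose expected number of queries is as small as possible.*

**Shares and demands.** For $e\in E_v(S)$, define

$$P_v(S)=\sum_{f\in E_v(S)}p_f,\qquad b_e(S)=\prod_{f\in E_v(S)\setminus\{e\}}(1-p_f),\qquad \pi_v(S)=1-(1-p_e)b_e(S).$$

Thus $\pi_v(S)$ is the probability that $v$ is influenced. The **share** and the **demand** of $e$ are

$$s_e(S)=\frac{p_e\,b_e(S)}{\pi_v(S)},\qquad d_e=\frac{1-p_e+\epsilon}{\epsilon^2p_e}.$$

We set $s_e(S)=0$ if $e$ is not exposed. The share is the probability that $e$ was the only live edge into $v$, given that $v$ was influenced. An isolated edge has share 1. Define

$$\Gamma=\min\Big\{\sum_{S\subseteq V}x_S\;:\;x\ge0,\ \ \sum_Sx_Ss_e(S)\ge d_e\ \text{ for all }e\in E\Big\}.\tag{2}$$

Let $H$ be the value of the same program with $1/p_e$ in place of $d_e$, and let $d_{\max}=\max_ed_e$.

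A **uniform query** contains each node independently with probability $1/(\Delta+1)$. It isolates any given edge with probability at least $\frac1{\Delta+1}\big(\frac{\Delta}{\Delta+1}\big)^\Delta\ge\frac1{3(\Delta+1)}$.

**Lemma 2.2.**

*(i) $s_e(S)\le p_e/P_v(S)$ for $e\in E_v(S)$.*

*(ii) $\Delta/\epsilon\le\max_v\sum_{e\text{ into }v}d_e\le\Gamma\le3(\Delta+1)d_{\max}$.*

*(iii) $1/p_{\min}\le H\le\epsilon\Gamma$. If every $p_e\le1/2$, then $H\le2\epsilon^2\Gamma$.*

**Proof.** Write $b=b_e(S)$ and $P'=P_v(S)-p_e$. Part (i) says that $b(p_e+P')\le1-b+bp_e$, that is, $b(1+P')\le1$. This holds because $b\le\exp(-P')$.

By (i), the shares of the edges into one node sum to at most 1. Together with $d_e\ge1/\epsilon$, this gives the lower bounds in (ii). For the upper bound, take $x$ to be $3(\Delta+1)d_{\max}$ times the distribution of a uniform query.

Part (iii) follows from $s_e(S)\le1$, from $d_e\ge1/(\epsilon p_e)$, and from $d_e\ge1/(2\epsilon^2p_e)$ when $p_e\le1/2$. □

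**Remarks on the earlier bound.** The statement in [1] has $\rho=\max(p_{\min},\epsilon)$. The variance calculation in its proof gives $\max(1-p_{\min},\epsilon)$, and Theorem 3.8 below rules out the printed version for small $p_{\min}$. With this correction, (1) is $O(\tau d_{\max}\ln(m/\delta))$.

Also, the query of a color class need not isolate the edges of that class. Give $(u,v)$ and $(w,z)$ color 1, and give $(w,v)$ color 2. This is a valid fan-out coloring, but the query for color 1 activates both in-neighbors of $v$. Proposition 4.1 shows that the bound (1) is nevertheless achievable.

**A tail inequality.** We use Freedman's inequality [10], which includes Bernstein's inequality for independent summands. Let $\xi_1,\xi_2,\dots$ be martingale differences with $|\xi_t|\le c$, whose conditional variances sum to at most $\sigma^2$ almost surely. Then for $\lambda>0$,

$$\Pr\Big(\exists n:\ \Big|\sum_{t\le n}\xi_t\Big|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2\sigma^2+2c\lambda/3}\Big).\tag{3}$$

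## 3 RESULTS FOR THE IC MODEL

**Overview.** We first develop the algorithm and then prove lower bounds. The algorithm has three stages. Stage 1 finds each $p_e$ within a constant factor, and Stage 2 does the same for $1-p_e+\epsilon$. Stage 3 solves an estimated version of (2) and draws its queries from the solution. Below, $C_1,C_2,C_3$ are sufficiently large absolute constants and $\ell=\ln(m/\delta)$.

**Our approach.** The difficulty lies in Stage 1, since the queries that are good for (2) depend on the unknown probabilities. We maintain an upper bound $a_e$ on each $p_e$ and choose queries greedily, treating these bounds as the true values. Overestimating one edge reduces the apparent shares of the other edges into the same node. However, overestimating the unresolved edges cannot reduce their *total* proportion of the probability entering that node. This allows the greedy choice to keep pace with the optimal solution of a program that it does not know.

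**Probes.** For $S\subseteq V$ and $0<r\le1/2$, the operation $\mathrm{Probe}(S,r)$ forms two disjoint sets $S_1$ and $S_2$. Each node of $S$ independently goes to $S_1$ with probability $r$, to $S_2$ with probability $r$, and otherwise to neither. Both sets are then queried.

Let $e=(u,v)\in E_v(S)$. If $u\in S_1\cup S_2$, let $Z_e^+$ indicate that $v$ is *not* influenced in the query containing $u$, and let $Z_e^-$ indicate the same event in the other query. Otherwise, let $Z_e^+=Z_e^-=0$.

**Lemma 3.1.** *Let $e\in E_v(S)$ and $\beta=\prod_{f\in E_v(S)\setminus\{e\}}(1-rp_f)$. Then:*

*(i) $\mathbb E Z_e^-=2r\beta$ and $\mathbb EZ_e^+=2r\beta(1-p_e)$.*

*(ii) $\Pr(Z_e^+\ne Z_e^-)\le P_v(S)$.*

*(iii) $M_e=(1-p_e)Z_e^--Z_e^+$ has mean 0, and $\mathbb EM_e^2\le8r\beta(1-p_e)\min\{1,P_v(S)\}$.*

**Proof.** Condition on the set in which $u$ is placed; $u$ is placed with probability $2r$. In either fixed query, each other edge $f\in E_v(S)$ is exposed and live with probability $rp_f$, independently of the other edges. So $Z_e^-$ and $Z_e^+$ are Bernoulli variables with conditional means $\beta$ and $\beta(1-p_e)$. This proves (i).

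The event in (ii) requires some $f\in E_v(S)$ to be live in one of the two queries. For each $f$, this has probability $2rp_f\le p_f$.

Under the conditioning, $M_e$ has mean 0 and variance at most

$$2(1-p_e)^2\operatorname{Var}Z_e^-+2\operatorname{Var}Z_e^+\le4\beta(1-p_e)\big(1-\beta(1-p_e)\big).$$

Since $1-\beta(1-p_e)\le\min\{1,P_v(S)\}$, part (iii) follows. □

**Stage 1: Finding the scale of each probability.** Given the current values $a_e$, let $A_v(S)=\sum_{f\in E_v(S)}a_f$. Define the **weight** of $e$ to be $w_e(S)=a_e/A_v(S)$ if

$$e\in E_v(S),\qquad A_v(S)-a_e\le1\qquad\text{and}\qquad A_v(S)\le2ma_e,\tag{4}$$

and $w_e(S)=0$ otherwise.

> **Algorithm 1: FindScales**
>
> 1. Let $L=\lceil C_1\ln m\rceil$ and $U=E$. For each $e$, let $a_e=1$ and $W_e=X_e=0$.
> 2. While $U\ne\emptyset$, perform the following *round*.
>    - (a) Choose $S$ maximizing $F(S)=\sum_{e\in U}w_e(S)$, and run $\mathrm{Probe}(S,1/2)$.
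>    - (b) For each $e\in U$ with $w_e(S)>0$, add $w_e(S)$ to $W_e$ and add $w_e(S)(Z_e^--Z_e^+)$ to $X_e$.
>    - (c) For each $e\in U$ with $W_e\ge L/a_e$: if $X_e\ge3L/16$, remove $e$ from $U$; otherwise, halve $a_e$ and reset $W_e=X_e=0$.
> 3. Return $a$.

The algorithm aims to maintain the following invariant:

$$p_e\le a_e\ \text{ for all }e\in E,\qquad a_e\le16p_e\ \text{ for all }e\notin U.\tag{5}$$

**Lemma 3.2.** *With probability at least $15/16$, (5) holds throughout Algorithm 1.*

**Proof.** For $\theta\in\{1,1/2,1/4,\dots\}$, the *test* $(e,\theta)$ consists of the rounds in which $e\in U$ and $a_e=\theta$. The test is *wrong* if it ends by halving although $p_e>\theta/2$, or by removal although $p_e<\theta/16$. Invariant (5) holds until a wrong test ends. We stop the process after the first round in which this happens, and bound the probability that a given test $(e,\theta)$ is wrong in the stopped process. Note that the total weight $W_e$ in this test is at most $L/\theta+1\le2L/\theta$.

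*First bound.* Consider a round of the test with $w=w_e(S)>0$, and let $Y=w(Z_e^--Z_e^+)$. By (4) and (5), the quantity $\beta$ of Lemma 3.1 is at least $1-(A_v(S)-a_e)/2\ge1/2$. Hence, conditionally on the past,

$$\tfrac12wp_e\le\mathbb EY\le wp_e,\qquad\mathbb EY^2\le w^2P_v(S)\le w^2A_v(S)=w\theta.$$

Apply (3) with $c=2$ and $\sigma^2=2L$. Except with probability $2\exp(-L/1100)$, the final $X_e$ differs from the sum of the conditional means by less than $L/16$. That sum is at least $L/4$ if $p_e>\theta/2$, and at most $L/8$ if $p_e<\theta/16$. So the test is wrong with probability at most $2\exp(-L/1100)$.

*Second bound.* The number of tests depends on $p_{\min}$, so we need a summable bound as well. Let $T_\theta$ be the sum of $p_f$ over all $f\in E$ with $p_f\le2m\theta$. When $w>0$, every $f\in E_v(S)$ has $p_f\le a_f\le2m\theta$ by (4) and (5). Lemma 3.1(ii) then gives $\mathbb E|Y|\le wT_\theta$. The expected sum of $|Y|$ over the test is thus at most $2LT_\theta/\theta$. By Markov's inequality, the test ends by removal with probability at most $11T_\theta/\theta$.

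*Summing over tests.* Let $\eta=1/(1000m^2)$. Call $\theta$ *near* if $\eta\theta\le p_f\le2m\theta$ for some $f\in E$, and *far* otherwise. There are $O(m\ln m)$ near values. By the first bound, their tests contribute at most $1/50$ in total when $C_1$ is large.

A test with far $\theta$ cannot halve wrongly, because $\theta/2<p_e\le\theta$ would make $\theta$ near. For far $\theta$, the sum $T_\theta$ includes only edges with $p_f<\eta\theta$. By the second bound, these tests contribute at most

$$11\sum_{e\in E}\sum_{f\in E}\ \sum_{\theta>p_f/\eta}\frac{p_f}\theta\le22m^2\eta.$$

The total is less than $1/16$. □

The next lemma compares the greedy choice with the unknown optimum. Let $J=1+\lceil\log_2(2\Delta)\rceil$.

**Lemma 3.3.** *If (5) holds and $U\neq\emptyset$, then*

$$\max_SF(S)\ge\max\Big\{1,\ \frac1{384JH}\sum_{e\in U}\frac1{p_e}\Big\}.$$

**Proof.** If $e=(u,v)\in U$, then $w_e(\{u\})=1$. So $\max F\ge1$.

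Define $w'$ and $F'$ as $w$ and $F$, but without the last condition in (4). That condition discards only weights below $1/(2m)$, so $F\ge F'-1/2$. Since $\max F'\ge1$, we get $\max F\ge\frac12\max F'$.

Sum the constraints of the program for $H$ over $e\in U$, at an optimal solution. This shows that some query $S$ satisfies

$$\sum_{e\in U}s_e(S)\ge\frac1H\sum_{e\in U}\frac1{p_e}.\tag{6}$$

Choose $i$ uniformly from $\{0,\dots,J-1\}$, and form $S'$ by keeping each node of $S$ independently with probability $r=2^{-i}$.

Fix a node $v$ for which $U_v=E_v(S)\cap U$ is nonempty, and write

$$A=A_v(S),\qquad\alpha=\sum_{e\in U_v}a_e,\qquad q=\sum_{e\in U_v}p_e,\qquad y=\sum_{f\in E_v(S)\setminus U}p_f.$$

By (5), $q\le\alpha$ and $A\le16(\alpha+y)$. With Lemma 2.2(i), this gives

$$\sum_{e\in U_v}s_e(S)\le\frac q{q+y}\le\frac\alpha{\alpha+y}\le\frac{16\alpha}A.\tag{7}$$

As $A\le\Delta$, with probability $1/J$ the index $i$ is the least nonnegative integer with $rA\le1/2$. Condition on this event, and let $e=(u,v)\in U_v$. Then $a_e\le4rA$: if $r=1$, this follows from $a_e\le A$, and otherwise $4rA>1$.

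The node $u$ is kept with probability $r$. Independently of this, the sum of $a_f$ over the other edges of $E_v(S')$ has mean at most $rA$. So this sum is at most $2rA\le1$ with probability at least $1/2$. When both events occur, $w'_e(S')\ge a_e/(6rA)$. The conditional mean of $w'_e(S')$ is therefore at least $a_e/(12A)$.

Removing the conditioning and applying (7), we obtain

$$\mathbb E\sum_{e\in U_v}w'_e(S')\ge\frac\alpha{12JA}\ge\frac1{192J}\sum_{e\in U_v}s_e(S).$$

Summing over $v$ and using (6) completes the proof. □

**Lemma 3.4.** *With probability at least $15/16$, Algorithm 1 halts within $O(H\ln^2m\ln(2\Delta))$ queries and returns $a$ with $p_e\le a_e\le16p_e$ for all $e$.*

**Proof.** Assume the event of Lemma 3.2. Edge $e$ is tested only at values $\theta\ge p_e$. So the total weight that it receives over all its tests is at most $\sum_{\theta\ge p_e}2L/\theta\le4L/p_e$. Define

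$$\Phi=\sum_{e\in U}\Big(\frac{4L}{p_e}-\text{total weight received by $e$ so far}\Big).$$

Every term is nonnegative. A round with query set $S$ thus reduces $\Phi$ by at least $F(S)$. By Lemma 3.3, $F(S)\ge\max\{1,\Phi/(1536LJH)\}$.

Initially $\Phi\le4LmH$, by Lemma 2.2(iii). After $\lceil1536LJH\ln m\rceil$ rounds we have $\Phi\le4LH$, and at most $4LH$ further rounds can occur. Each round uses two queries. At termination, (5) gives the stated bounds on $a$. □

**Stage 2: Probabilities close to one.** Issue $\lceil C_2\Delta\ell/\epsilon\rceil$ uniform queries. Among those that isolate $e$, let $\hat q_e$ be the fraction in which the head of $e$ is not influenced (or 0 if there are none). Set $h_e=2(\hat q_e+\epsilon)$.

We claim that, with probability at least $1-\delta/2$,

$$1-p_e+\epsilon\le h_e\le3(1-p_e+\epsilon)\quad\text{for all }e.\tag{8}$$

By (3), except with probability $\delta/4$, every edge is isolated at least $C_2\ell/(12\epsilon)$ times. Condition on the queries, suppose $e$ is isolated $n$ times, and write $q=1-p_e$. By (3) again,

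$$\Pr\big(|\hat q_e-q|>(q+\epsilon)/2\big)\le2\exp(-n\epsilon/10).$$

A union bound proves the claim. By Lemma 2.2(ii), this stage uses $O(\Gamma\ell)$ queries.

**Stage 3: Refining the estimates.** This stage also checks its input, so a failure of Stage 1 is unlikely to produce a wrong answer. Given $a\in(0,1]^E$ and $h$, define for $e\in E_v(S)$

$$\omega_e(S)=\frac{a_e}{\min\{1,A_v(S)\}},\qquad\hat s_e(S)=\omega_e(S)\prod_{f\in E_v(S)\setminus\{e\}}\Big(1-\frac{a_f}{16}\Big).$$

Both are 0 if $e$ is not exposed. Let $\hat d_e=h_e/(\epsilon^2a_e)$. Note that $\omega_e(S)\le1$ and $\hat d_e\ge1$.

> **Algorithm 2: Refine$(a,h)$**
>
> 1. Solve (2) with $\hat s,\hat d$ in place of $s,d$. (Singleton queries make it feasible.) Let $x$ be an optimal solution and $\hat\Gamma$ its value.
> 2. Let $K=\lceil C_3\ell\rceil$. Independently $\lceil K\hat\Gamma\rceil$ times, draw $S$ with probability $x_S/\hat\Gamma$ and run $\mathrm{Probe}(S,1/16)$.
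> 3. For each $e$, let $B_e=\sum\omega_e(S)Z_e^-$ and $D_e=\sum\omega_e(S)(Z_e^--Z_e^+)$, summing over the probes whose set $S$ exposes $e$.
> 4. If every $e$ satisfies $B_e\ge K\hat d_e/16$ and $a_e/32\le D_e/B_e\le2a_e$, output $\hat p_e=D_e/B_e$ for all $e$. Otherwise, reject.

**Lemma 3.5.** *Suppose (8) holds.*

*(i) For every $a\in(0,1]^E$, the probability that Algorithm 2 outputs estimates with $|\hat p_e-p_e|>\epsilon p_e$ for some $e$ is at most $\delta/2$.*

*(ii) If $p_e\le a_e\le16p_e$ for all $e$, then $\hat\Gamma\le96\Gamma$, and Algorithm 2 rejects with probability at most $\delta/2$.*

**Proof.** Let $R=\max\{1,\max_fp_f/a_f\}$ and $\mu_e=\mathbb EB_e$. The sum $B_e$ has independent terms in $[0,1]$, so its variance is at most $\mu_e$. Call $e$ *scarce* if $\mu_e<K\hat d_e/32$. By (3), except with probability $2\exp(-\Omega(K))$, a scarce edge has $B_e<K\hat d_e/16$, and any other edge has $B_e\ge\mu_e/2$.

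Suppose $e$ is not scarce. We have $D_e-p_eB_e=\sum\omega_e(S)M_e$, a sum of independent terms of mean 0 and absolute value at most 1. Since $\min\{1,P_v(S)\}\le R\min\{1,A_v(S)\}$ and $1-p_e\le h_e$, Lemma 3.1 gives

$$\mathbb E\big[\omega_e(S)^2M_e^2\mid S\big]\le4Rh_ea_e\;\mathbb E\big[\omega_e(S)Z_e^-\mid S\big].$$

The variance of the sum is therefore at most $4Rh_ea_e\mu_e$. Apply (3) with $\lambda=\epsilon Ra_e\mu_e/512$. As $\epsilon\le h_e$, the exponent has magnitude at least

$$\frac{\lambda^2}{9Rh_ea_e\mu_e}=\frac{R\mu_e}{9\cdot512^2\,\hat d_e}=\Omega(K).$$

Take $C_3$ large and apply a union bound. With probability at least $1-\delta/2$, every scarce edge fails the test on $B_e$, and every other edge satisfies

$$B_e\ge\mu_e/2\qquad\text{and}\qquad|D_e/B_e-p_e|\le\epsilon Ra_e/256.\tag{9}$$

We assume this event from now on.

For (i), suppose the algorithm outputs estimates. Then no edge is scarce, so (9) holds for all edges. If $R>1$, an edge $f$ attaining the maximum in $R$ satisfies $Ra_f=p_f\le2a_f+Ra_f/256$. Hence $R\le3$ in all cases. Every edge then has $p_e\ge a_e/32-3a_e/256=5a_e/256$, and its error is at most $3\epsilon a_e/256<\epsilon p_e$.

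For (ii), we have $R=1$. Since $p_f\le a_f$, Lemma 3.1(i) gives $\mathbb E[\omega_e(S)Z_e^-\mid S]\ge\hat s_e(S)/8$. So $\mu_e\ge K\hat d_e/8$, and no edge is scarce. By (9) and $a_e/16\le p_e\le a_e$, all the tests in Step 4 are passed.

It remains to bound $\hat\Gamma$. For $e\in E_v(S)$, the inequalities $a_f\le16p_f$ imply that the product in $\hat s_e(S)$ is at least $b_e(S)$. They also imply

$$\pi_v(S)\ge1-\exp(-P_v(S))\ge\tfrac12\min\{1,P_v(S)\}\ge\tfrac1{32}\min\{1,A_v(S)\}.$$

Thus $s_e(S)\le32\hat s_e(S)$. By (8), $\hat d_e\le3d_e$. So any feasible solution of (2), multiplied by 96, is feasible in Step 1. □

**Combining the stages.** To obtain a bound in expectation, we use the parallel simulation method of Chen and Li [4] (see also [5]). We include the short proof.

**Lemma 3.6.** *Let $\mathcal T(\delta')$, for $\delta'\le1/32$, be a procedure that may output estimates, reject or run forever. Suppose that on every instance (a) it outputs incorrect estimates with probability at most $\delta'$, and (b) with probability at least $7/8$, it outputs estimates within $Q_0+Q_1\ln(1/\delta')$ queries. Here $Q_0,Q_1$ may depend on the instance and need not be known. Then there is an $(\epsilon,\delta)$-correct algorithm using $O(Q_0+Q_1\ln(1/\delta))$ queries in expectation.*

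**Proof.** Run independent copies $\mathcal T(\delta/2^j)$ for $j\ge1$, and return the first output. Copy $j$ may issue one query in each time slot that is an odd multiple of $2^{j-1}$. The probability of an incorrect output is at most $\sum_j\delta/2^j=\delta$.

The first copy for which the event in (b) occurs has index $j$ with probability at most $8^{-(j-1)}$. In that case, the total number of queries is at most $2^j(Q_0+Q_1\ln(2^j/\delta))$. Summing over $j$ proves the bound. □

Let **AdaptiveInferIC** be the algorithm obtained by applying Lemma 3.6 to the procedure that runs Stages 1, 2 and 3 in order.

**Theorem 3.7.** *Let $G$ be a directed graph with $m\ge2$ edges, let $0<\epsilon\le1/4$ and let $0<\delta\le1/16$. Then (i) AdaptiveInferIC is $(\epsilon,\delta)$-correct, and (ii) for every $p\in(0,1]^E$, its expected number of queries is*

$$O\Big(\Gamma\ln\frac m\delta+H\ln^2m\,\ln(2\Delta)\Big)=O\Big(\Gamma\ln\frac m\delta+\epsilon\Gamma\ln^3m\Big).$$

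**Proof.** Run the three stages with confidence parameter $\delta'\le1/32$. Whatever Stage 1 returns, (8) and Lemma 3.5(i) bound the probability of an incorrect output by $\delta'$.

By Lemma 3.4, (8) and Lemma 3.5(ii), estimates are output within $O(H\ln^2m\ln(2\Delta)+\Gamma\ln(m/\delta'))$ queries with probability at least $15/16-\delta'\ge7/8$. Now apply Lemma 3.6. The second form of the bound follows from $H\le\epsilon\Gamma$ and $\Delta\le m$. □

**Lower bounds on the number of queries.** The next result applies even to an algorithm designed with a particular $p$ in mind, provided that it remains correct for the other probability vectors.

**Theorem 3.8.** *Let $0<\epsilon\le1/4$ and $0<\delta\le1/16$. For every $G$ and $p\in(0,1]^E$, every $(\epsilon,\delta)$-correct algorithm makes at least $\frac1{64}\Gamma\ln(1/\delta)$ queries with probability at least $7/16$.*

**Proof.** Suppose the algorithm halts within $t$ queries with probability at least $9/16$ under $p$. It suffices to show that $t\ge\frac1{64}\Gamma\ln(1/\delta)$. Let $x_S$ be the expected number of times that $S$ is issued among the first $t$ queries, so that $\sum_Sx_S\le t$.

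Fix $e=(u,v)$, and obtain $p'$ from $p$ by replacing $p_e$ with $p'_e=(1-2\epsilon)p_e$. The response to $S$ has the same distribution under $p$ and $p'$ unless $e$ is exposed and $b=b_e(S)>0$. In that case only the state of $v$ is affected. Its probability of being influenced changes from $\pi=\pi_v(S)$ to $\pi'=\pi-2\epsilon p_eb$. We have

$$\pi'\ge\pi/2,\qquad1-\pi'=b(1-p_e+2\epsilon p_e)\ge b(1-p_e+\epsilon)/2.$$

The Kullback–Leibler divergence between the two responses is at most their $\chi^2$ divergence, which is

$$\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le\frac{16\epsilon^2p_e^2b}{\pi(1-p_e+\epsilon)}=\frac{16s_e(S)}{d_e}.$$

By the chain rule, the divergence between the transcripts of the first $t$ queries is at most $16\sum_Sx_Ss_e(S)/d_e$.

Consider the event that the algorithm halts within $t$ queries with $|\hat p_e-p_e|\le\epsilon p_e$. Under $p$, it has probability at least $9/16-\delta\ge1/2$. Under $p'$, it has probability at most $\delta$, because $(1+\epsilon)p'_e<(1-\epsilon)p_e$. By the data processing inequality, the divergence is at least $\frac12\ln(1/\delta)-\ln2\ge\frac14\ln(1/\delta)$.

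Hence $\sum_Sx_Ss_e(S)\ge\frac1{64}d_e\ln(1/\delta)$ for every $e$. So $64x/\ln(1/\delta)$ is feasible for (2), and the bound on $t$ follows. □

Theorems 3.7 and 3.8 immediately give the following.

**Corollary 3.9.** *For $\epsilon\le1/4$ and $\delta\le1/16$, on every instance, the expected number of queries of AdaptiveInferIC is within a factor*

$$O\Big(1+\frac{\ln m+\epsilon\ln^3m}{\ln(1/\delta)}\Big)$$

*of that of any $(\epsilon,\delta)$-correct algorithm. In particular, the optimal number is $\Theta(\Gamma\ln(1/\delta))$ if $\delta\le1/m$ and $\epsilon\le1/\ln^2m$, or if $\ln(1/\delta)\ge\ln^3m$.*

If all probabilities are at most $1/2$, Lemma 2.2(iii) allows $\epsilon$ to be replaced by $\epsilon^2$ in this factor. The term $\Gamma\ln m$ in Theorem 3.7 cannot be removed, as we now show.

**Proposition 3.10.** *Let $G$ consist of $m$ disjoint edges. For every $p\in\{1/2,1/2-\epsilon\}^E$ we have $\Gamma=\Theta(\epsilon^{-2})$. Every $(\epsilon,\delta)$-correct algorithm needs $\Omega(\epsilon^{-2}\ln(m/4))$ queries in expectation for some such $p$.*

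**Proof.** One query isolates all the edges, so $\Gamma=d_{\max}$. Suppose the expected number of queries is at most $t/4$ for all these $p$. A correct output identifies $p$. By Markov's inequality, the algorithm therefore identifies $p$ within $t$ queries with probability greater than $1/2$. It can be simulated using $t$ independent samples of each edge.

Draw $p$ uniformly. By independence, the best possible success probability is $(1-\zeta)^m$, where $\zeta$ is the Bayes error for one edge. One sample has divergence $-\frac12\ln(1-4\epsilon^2)\le3\epsilon^2$. The Bretagnolle–Huber inequality [16, Lemma 2.6] gives $\zeta\ge\frac14\exp(-3\epsilon^2t)$. Since $(1-\zeta)^m>1/2$ forces $m\zeta<1$, we get $3\epsilon^2t>\ln(m/4)$. □

## 4 THE POWER OF SIMPLER ALGORITHMS

### 4.1 Algorithms That Isolate Edges

AdaptiveInferIC uses responses to which several edges contribute, and it optimizes over all subsets of $V$. We now show that neither feature can be dropped in general.

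Call an algorithm **isolating** if it reads the state of $v$ in the response to $S$ only when $|E_v(S)|=1$. This is the approach intended in [1], and it suffices for the bound (1).

**Proposition 4.1.** *There is an $(\epsilon,\delta)$-correct isolating algorithm that uses polynomial time per query and $O(\Delta d_{\max}\ln(m/\delta))$ queries in expectation.*

**Proof.** We use the following result of Dagum et al. [8], specialized to independent Bernoulli samples of mean $z>0$. Their rule returns an estimate within relative error $\epsilon$ with probability at least $1-\gamma$. Also with probability at least $1-\gamma$, it uses $O(\max(1-z,\epsilon)\ln(2/\gamma)/(\epsilon^2z))$ samples.

Issue uniform queries. For each edge, feed the responses to the queries that isolate it into a separate copy of this rule, with $\gamma=\delta'/m$. With probability at least $1-\delta'$, every copy needs only $O(d_{\max}\ln(m/\delta'))$ samples. By (3), $O(\Delta d_{\max}\ln(m/\delta'))$ queries supply that many samples to all edges with probability at least $1-\delta'$. Now apply Lemma 3.6. □

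We can alternate this algorithm with AdaptiveInferIC, giving each confidence parameter $\delta/2$ and returning the first output. This achieves the smaller of the two bounds, up to a constant. The next theorem shows that isolation alone can lose a polynomial factor.

**Theorem 4.2.** *For every $k\ge2$, there is an instance with $2k^3$ nodes on which, for all $\epsilon\le1/4$ and $\delta\le1/16$:*

*(i) AdaptiveInferIC uses $O(k^3\epsilon^{-2}\ln(k/\delta)+k^3\ln^3k)$ queries in expectation.*

*(ii) Every $(\epsilon,\delta)$-correct isolating algorithm needs $\Omega(k^4\epsilon^{-2}\ln(1/\delta))$ queries in expectation.*

*(iii) $\Delta d_{\max}=\Theta(k^5\epsilon^{-2})$.*

**Proof.** The nodes are $u_{c,i}$ and $v_{c,i}$ for $1\le c\le k^2$ and $1\le i\le k$. The node $v_{c,i}$ has the following incoming edges:

- a *primary* edge from $u_{c,i}$, with probability $1/k$;
- *weak* edges from $u_{c,j}$ for $j>i$, with probability $1/k^2$;
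- *strong* edges from $u_{c',j}$ for $c'\ne c$ and $j\le i$, with probability $1/2$.

Here $\Delta=\Theta(k^3)$ and $d_{\max}=\Theta(k^2\epsilon^{-2})$, which gives (iii).

For (i), we construct a solution of (2). At $v_{c,i}$, the query $\{u_{c,j}:1\le j\le k\}$ exposes the primary edge and fewer than $k$ weak edges. The share of the primary edge is at least $\frac{(1/k)(1-1/k)}{2/k}\ge\frac14$. Give each of these $k^2$ queries the value $8k\epsilon^{-2}$.

The query $\{u_{c,j}:1\le c\le k^2\}$ isolates every weak edge leaving its nodes. Give each of these $k$ queries the value $2k^2\epsilon^{-2}$. Finally, give each singleton $\{u_{c,i}\}$ the value $2\epsilon^{-2}$, which meets the demands of the strong edges.

Thus $\Gamma=O(k^3\epsilon^{-2})$, and $H=O(k^3)$ by Lemma 2.2(iii). Theorem 3.7 gives (i).

For (ii), consider distinct primary edges with indices $(c,i)$ and $(c',j)$, where $i\le j$. If $c=c'$, then $(u_{c,j},v_{c,i})$ is a weak edge. Otherwise, $(u_{c,i},v_{c',j})$ is a strong edge. So no query isolates two primary edges.

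For an isolating algorithm, the proof of Theorem 3.8 applies to the part of the transcript that is read. There, $s_e(S)$ is replaced by the indicator that $S$ isolates $e$. The resulting program has value at least the sum of the demands of the $k^3$ primary edges. This sum is at least $k^4/(2\epsilon^2)$. □

### 4.2 Computationally Efficient Algorithms

We say that an algorithm uses **polynomial time per query** if the time before each query, and before the output, is polynomial in the input size and the number of queries made so far.

**Theorem 4.3.** *Fix $\epsilon=1/4$, $\delta=1/16$ and $0<\gamma<1$. Unless* **NP** $\subseteq$ **BPP**, *no $(\epsilon,\delta)$-correct algorithm using polynomial time per query makes $O(|V|^{1-\gamma}\Gamma)$ queries in expectation on all instances.*

**Proof.** Let $G_0$ be an undirected graph on $\{1,\dots,n\}$, with $n\ge2$, chromatic number $\chi$ and fractional chromatic number $\chi_f$. Create nodes $u_i,v_i$ and a primary edge $(u_i,v_i)$ of probability $1/n$ for each $i$. For each edge $\{i,j\}$ of $G_0$, add $(u_i,v_j)$ and $(u_j,v_i)$ with probability 1.

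A primary edge has share 1 if it is isolated and share 0 otherwise. The sets of primary edges that can be isolated together correspond exactly to the independent sets of $G_0$. The common demand of the primary edges lies between $12n$ and $20n$. The other edges have demand 4 and are covered by the $n$ singletons $\{u_i\}$. Hence

$$12n\chi_f\le\Gamma\le20n\chi_f+4n\le24n\chi_f.$$

Suppose the algorithm exists. Simulate it three times on this instance, and let $N$ be the largest query count. By Theorem 3.8, $N\ge\Gamma/24$ except with probability $(9/16)^3<1/5$. By Markov's inequality, $N=O(n^{1-\gamma}\Gamma)$ except with probability $1/10$. Since $\Gamma\le24n^2$, the simulations can be cut off after polynomial time.

Lovász [14] showed that $\chi_f\le\chi\le(1+\ln n)\chi_f$. So a suitable multiple of $N$ approximates $\chi$ within a factor $O(n^{1-\gamma}\ln n)$ with probability at least $2/3$. Zuckerman [19] showed that approximating $\chi$ within $n^{1-\gamma'}$ is **NP**-hard for every $\gamma'>0$. Taking $\gamma'=\gamma/2$ gives **NP** $\subseteq$ **BPP**. □

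## 5 FUTURE WORK

For constant $\epsilon$ and $\delta$, our upper and lower bounds differ by a factor $O(\ln^3m)$. One logarithm is unavoidable on some instances, by Proposition 3.10. We do not know whether $O(\Gamma\ln(m/\delta))$ queries always suffice. It would also be useful to identify classes of networks on which the optimization steps of Algorithms 1 and 2 can be approximated efficiently, and to evaluate the method experimentally on them. A further direction is to find the analog of $\Gamma$ when a query reveals an entire cascade.
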